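\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\dE}{d_{\mathcal{E}}^*}
\newcommand{\ARL}{\texttt{ARL-GEN}}
\newcommand{\VTR}{\texttt{UCRL-VTR}}

\title{Model Selection for Generic Reinforcement Learning\\ via a Single Loss Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit model selection in episodic Reinforcement Learning (RL) with horizon $H$ and nested families of transition kernels $\cP_1\subset\dots\subset\cP_M$. Ghosh, Ray Chowdhury and Ramchandran proposed the algorithm \ARL{} for this problem. Their main theorem states that, under separability, it matches the regret of an oracle up to an additive term. We give a short, self-contained analysis in which one inequality between empirical losses yields both the confidence sets and the selection guarantee. The theorem is false exactly as printed, because its thresholds let the largest family win by overfitting, and we give a counterexample. We prove the theorem under either of two corrections. With the original thresholds, the additive term $H\MM_M$, where $\MM_M$ is the metric entropy of $\cP_M$, becomes $H^3\MM_M^2$. This is sharp up to logarithms, and the remaining terms match or improve on the printed ones. With penalized thresholds, the printed bound holds in full, even with its $\MM_M$ term deleted.
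\end{abstract}

\section{INTRODUCTION}

A model-based RL agent learns the transition kernel $P^*$ of a Markov decision process (MDP) within a family of candidates. A family that misses $P^*$ can cause linear regret, while a needlessly large one wastes exploration. In model selection the agent receives a chain $\cP_1\subset\dots\subset\cP_M$. It aims for the regret it could achieve if it knew the first member $\cP_{m^*}$ that contains $P^*$.

The algorithm \ARL{} of \citet{gcr} runs \VTR{} \citep{ayoub} in doubling epochs, each time on the smallest family whose empirical loss is below a threshold. Their Theorem~1 states that after $K$ episodes, or $T=KH$ steps, with probability at least $1-3M\delta-2\delta$,
\begin{equation}\label{eq:claim}
R(T)=\cO\Big(\max\Big\{\frac{H^3\ell\log K}{\Delta^2},\,H(\MM_M+\ell)\Big\}+H^2\dE\log K+H\sqrt{T\dE(\MM^*+\ell)\log K\log\tfrac T\delta}\Big).
\end{equation}
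Here $\ell=\log(1/\delta)$, $\Delta$ is the separation, and $\dE$ and $\MM^*$ are the eluder dimension and metric entropy of $\cP_{m^*}$.

Their proof locates the test statistics relative to a noise level $\sigma^2$, treating the conditional variance of the regression targets as constant. It uses separate concentration arguments for realizable and non-realizable families, and then imports the regret bound of \VTR{}. Our starting point is that the test depends only on \emph{differences} of statistics. We can therefore measure every statistic against the empirical loss of $P^*$, and this random quantity never has to be estimated.

\paragraph{Outline and Contributions:}
Section~\ref{sec:gen} analyzes \ARL{} through inequality \eqref{eq:key} below, which is needed for the confidence sets anyway. For the original thresholds, one application of it to $\cP_M$ settles model selection in a few lines. The noise level, the concentration of the statistics and the union bound over families all disappear. We also prove the regret bound of \VTR{}, so the only outside results used are Hoeffding's lemma and the inequalities of Ville, Azuma--Hoeffding and Chebyshev.

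Section~\ref{sec:lower} shows that \eqref{eq:claim}, with a universal constant, is false for the original thresholds. Either the bound or the thresholds must therefore change, and Theorem~\ref{thm:main} covers both options. Part (a) keeps the thresholds and corrects the one false term. Part (b) keeps the bound and changes only the thresholds, which are an input to \ARL{}. A reader interested in the original algorithm can skip every item labelled (b). We do not revisit the results of \citet{gcr} on linear MDPs.

\subsection{Related Work}

\paragraph{Model Selection in Online Learning:}
The closest works are \citet{gcr} and its sequel \citet{gc}, which uses a local form of separability. Similar epoch schemes for contextual bandits appear in \citet{gsr} and \citet{ka}. The latter obtain an additive cost governed by the smallest realizable class. Comparing empirical losses and penalizing complexity are classical ideas \citep{vapnik}, and \citet{lee} use loss comparisons that avoid overshooting the realizable class in offline RL.

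\paragraph{RL with Function Approximation:}
Inequality \eqref{eq:key} is not new. It underlies the confidence sets of \citet{rvr} and \citet{ayoub}, and a version of it is one ingredient of the proof in \citet{gcr}. Our observation is that selection needs no other ingredient. Our analysis of \VTR{} condenses the arguments of \citet{rvr}, \citet{ovr} and \citet{ayoub}, integrating over error levels as in \citet{liu}. Lemma~\ref{lem:key}(b) adapts the expert construction of \citet{bps} to the eluder dimension. See \citet{li} for links between that dimension and online learning.

\subsection{Preliminaries}

\paragraph{Notation:}
We write $[n]=\{1,\dots,n\}$, and $\cO(\cdot)$ hides universal constants. We take $K\ge2$ and $\delta\le1/5$, since the probability attached to \eqref{eq:claim} is negative for larger $\delta$. For a kernel $P$ and a triple $x=(s,a,V)$, put $P(x)=(PV)(s,a)=\int V(s')P(ds'|s,a)$. As usual, suprema are assumed measurable and the optima used by the algorithms are assumed to be attained.

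\paragraph{Regret Minimization in Episodic MDPs:}
Each episode starts at a fixed state $s_1$ and lasts $H$ steps. Rewards $r(s,a)\in[0,1]$ are known, and transitions follow the unknown probability kernel $P^*$. Let $V_h^\pi$ be the true value of a policy $\pi$ from step $h$, and let $V^*_{P,h}$ be the optimal value under a kernel $P$. Both vanish at $h=H+1$. An agent playing $\pi^1,\dots,\pi^K$ has regret
\[
R(T)=\sum\nolimits_{k=1}^K\big[V^*_{P^*,1}(s_1)-V_1^{\pi^k}(s_1)\big].
\]
Put $\mathcal V_m=\{V^*_{P,h}:P\in\cP_m,\ h\in[H]\}$. Like \citet{gcr}, we use the bounds $0\le V\le H$ and $|PV|\le H$ for $V\in\mathcal V_M$ and $P\in\cP_M$. They are automatic for probability kernels, and signed candidates that obey them are allowed.

\section{GENERAL MDPs}\label{sec:gen}

In episode $k$ the agent plans with a kernel $P_k$ and acts greedily for the values $V_h^k=V^*_{P_k,h}$. Number the steps consecutively. If step $t$ is step $h$ of episode $k$, set
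\[
x_t=(s_h^k,a_h^k,V_{h+1}^k),\qquad y_t=V_{h+1}^k(s_{h+1}^k)\in[0,H].
\]
Then $\mathbb E[y_t\mid\cG_t]=P^*(x_t)$, where $\cG_t$ is the history just before the transition. Define
\[
\cL_n(P)=\sum\nolimits_{t\le n}\big(y_t-P(x_t)\big)^2,\qquad \cD_n(P,Q)=\sum\nolimits_{t\le n}\big(P(x_t)-Q(x_t)\big)^2 .
\]
Epoch $i\ge1$ has $2^i$ episodes, so $n_i=(2^i-2)H$ steps precede it. We only consider epochs that start within the $K$ episodes. They satisfy $2^i\le K+1$.

\begin{assumption}[Separability]\label{ass:sep}
There is $\Delta>0$ such that, almost surely, $\cD_{n_i}(P,P^*)\ge n_i\Delta$ for every epoch $i$ and every $P\in\cP_{m^*-1}$, where $\cP_0=\emptyset$.
\end{assumption}

\citet{gcr} assume $(P(x)-P^*(x))^2\ge\Delta$ for all $x$, which implies Assumption~\ref{ass:sep}. Taken literally, their condition forces $m^*=1$, because it fails at $V=0$. The averaged form is what their proof uses, and it does not have this defect.

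Let $N_m(n)$ be the $(1/n)$-covering number of $\cP_m$ in the norm $\|P\|_{\infty,1}=\sup_{s,a}\|P(\cdot|s,a)\|_1$. Put $\MM_m=\log N_m(T)$ and $\MM^*=\MM_{m^*}$.

\begin{definition}[Eluder dimension]
A sequence of triples $z_1,z_2,\dots$ with value functions in $\mathcal V_m$ is \emph{$\varepsilon$-eluding} if for each $j\ge2$ there are $P,Q\in\cP_m$ with $\sum_{j'<j}(P(z_{j'})-Q(z_{j'}))^2\le\varepsilon^2$ and $P(z_j)-Q(z_j)>\varepsilon$. Let $d_m(n)\ge1$ be the greatest length of such a sequence over all $\varepsilon\ge1/n$, and put $\dE=d_{m^*}(T)$.
\end{definition}

All kernels agree at steps with $h=H$, so these steps never enter the eluding sequences built below. We use two complexity terms, both nondecreasing in $n$:
\[
c_m(n,\delta)=4H^2\log\frac{2eN_m(n)}{\delta},\qquad c'_m(n,\delta)=4H^2\log\frac{2e(2n)^{d_m(n)}}{\delta}.
\]

\subsection{Algorithm: \ARL{} and Its Thresholds}

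\paragraph{The Base Algorithm:}
Given $\cP_m$ and a level $\delta$, \VTR{} starts from $\cB_0=\cP_m$. In episode $k$ it plans with a kernel $P_k\in\cB_{k-1}$ that maximizes $V^*_{P,1}(s_1)$. It then finds a minimizer $\widehat P_k$ of $\cL_{kH}$ over $\cP_m$ and sets $\cB_k=\{P\in\cP_m:\cD_{kH}(P,\widehat P_k)\le\beta_k(\delta)\}$. We keep the width of \citet{gcr}, which in our notation is
\[
\beta_k(\delta)=2c_m(kH,\delta)+4H^2\sqrt{2\log\big(4kH(kH+1)/\delta\big)} .
\]

\paragraph{The Selection Rule:}
At the start of epoch $i\ge2$, \ARL{} uses all past data to compute
\[
T_m^{(i)}=\frac1{n_i}\min_{P\in\cP_m}\cL_{n_i}(P),\qquad m^{(i)}=\min\{m:T_m^{(i)}\le\gamma_i\}.
\]
The first epoch has no data, and we set $m^{(1)}=1$. Epoch $i$ is a fresh run of \VTR{} on $\cP_{m^{(i)}}$ at level $\delta_i=\delta/2^i$. The \emph{original thresholds} are
\begin{equation}\label{eq:orig}
\gamma_i=T_M^{(i)}+\eta_i,\qquad \eta_i=\sqrt{i/2^i}.
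\end{equation}
With $\mu_i=\max_{j<i}m^{(j)}$, our \emph{penalized thresholds} are
\begin{equation}\label{eq:pen}
\gamma_i=\min_{m\ge\mu_i}\Big\{T_m^{(i)}+\frac{p_{m,i}}{n_i}\Big\},\qquad p_{m,i}=\min\{c_m(n_i,\delta_i),\,c'_m(n_i,\delta_i)\}.
\end{equation}
Neither rule needs $\Delta$, $K$ or $m^*$. The second uses the eluder dimensions of the given families.

\subsection{Analysis of \ARL{}}

\begin{lemma}[Model selection]\label{lem:select}
Let Assumption~\ref{ass:sep} hold, and call epoch $i$ \emph{wrong} if $m^{(i)}\ne m^*$.
\begin{enumerate}
\item[(a)] Under \eqref{eq:orig}, with probability at least $1-\delta$, every wrong epoch $i\ge2$ satisfies
\[
2^i\le\max\{16i/\Delta^2,\ 4c_M(T,\delta)^2/H^2\}.
\]
\item[(b)] Under \eqref{eq:pen}, with probability at least $1-M\delta$, every wrong epoch $i\ge2$ satisfies $n_i\Delta\le4p_{m^*,i}$.
\end{enumerate}
\end{lemma}

\noindent\textit{Proof idea.} With high probability, for a suitable complexity term $c$,
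\begin{equation}\label{eq:key}
\cL_n(P)\ \ge\ \cL_n(P^*)+\tfrac12\cD_n(P,P^*)-c\qquad\text{for all }P\in\cP_m .
\end{equation}
So a realizable family fits at least as well as $P^*$, and better by at most $c$. A non-realizable family fits worse by at least $n\Delta/2-c$. The threshold only has to fall in the gap. Full proofs are in Appendix~\ref{app:gen}.

\paragraph{Regret Bound:} We charge each wrong epoch its full length and apply the guarantee of \VTR{} to the others.

\begin{theorem}[Cumulative regret]\label{thm:main}
Let Assumption~\ref{ass:sep} hold.
\begin{enumerate}
\item[(a)] With the original thresholds \eqref{eq:orig}, with probability at least $1-3\delta$,
\[
R(T)=\cO\Big(\frac{H\log K}{\Delta^2}+H^3(\MM_M+\ell)^2+H^2\dE\log K+H\sqrt{T\dE\big(\MM^*+\log\tfrac T\delta\big)}\Big).
\]
\item[(b)] With the penalized thresholds \eqref{eq:pen}, with probability at least $1-M\delta-2\delta$,
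\[
R(T)=\cO\Big(\frac{H^2}{\Delta^2}+H^2\dE\log K+H\sqrt{T\dE(\MM^*+\ell)\log K\log\tfrac T\delta}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with the printed bound]
Part (b) implies \eqref{eq:claim}, with its stated probability, for all values of the parameters. It also removes the dependence on $\cP_M$, which \citet{gcr} expected to be unavoidable. In part (a), every term but the second is dominated by \eqref{eq:claim}. The second is at most $H\sqrt T$ when $T\ge H^4(\MM_M+\ell)^4$, so in that range \eqref{eq:claim} holds for the original thresholds too.
\end{remark}

\section{A LOWER BOUND FOR THE ORIGINAL THRESHOLDS}\label{sec:lower}

By fitting noise, the largest family can lower its total loss by about $H^2\MM_M$. Rule \eqref{eq:orig} tolerates only $n_i\eta_i\approx H\sqrt{i2^i}$. It can therefore choose that family for about $H^2\MM_M^2$ episodes.

\begin{proposition}[Cost of overfitting]\label{prop:lower}
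Fix $H\ge3$ and $\delta$, and let $K=2^{i+1}-2$. For all large $i$ there is a finite MDP with $M=2$, $\cP_1=\{P^*\}$ and $\MM_M=\cO(H^{-1}\sqrt K\log^{3/2}T)$ on which \ARL{} with thresholds \eqref{eq:orig} has $R(T)\ge T/24$, with probability tending to $1$ as $i\to\infty$.
\end{proposition}

Here $\dE=1$, $\MM^*=0$, and separability holds with $\Delta=1$, even in its literal form. For $\delta=1/100$ and fixed $H$, the bound \eqref{eq:claim} would give $R(T)=\widetilde\cO(\sqrt T)$ with probability at least $0.92$, so it is false. The proposition also gives $R(T)=\Omega(H^3\MM_M^2/\log^3T)$. Hence the term $H^3\MM_M^2$ in Theorem~\ref{thm:main}(a) is sharp up to logarithms. The proof is in Appendix~\ref{app:lower}.

\appendix
\begin{center}{\LARGE Appendix}\end{center}

\section{DETAILS FOR SECTION \ref{sec:gen}}\label{app:gen}

\subsection{The Loss Comparison}

In the next lemma, steps may be counted from the start of the run or, conditionally on the past, from the start of an epoch.

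\begin{lemma}[Loss comparison]\label{lem:key}
Fix $m\in[M]$ and $\delta\in(0,1]$.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, \eqref{eq:key} holds for all $n\le T$ with $c=c_m(n,\delta)$.
\item[(b)] Fix $n\ge H$. With probability at least $1-\delta$, if the first $n$ steps were planned with kernels in $\cP_m$, then \eqref{eq:key} holds with $c=c'_m(n,\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{predictor} is a sequence $u=(u_t)$ in which $u_t$ is $\cG_t$-measurable. A kernel $P$ defines the predictor $u_t=P(x_t)$. Put $g_t=u_t-P^*(x_t)$, $\xi_t=y_t-P^*(x_t)$ and
\[
W_n(u)=\sum\nolimits_{t\le n}\big(2g_t\xi_t-\tfrac12g_t^2\big).
\]
Expanding the squares shows that \eqref{eq:key} says exactly $W_n(P)\le c$. Hoeffding's lemma gives $\mathbb E[e^{\theta\xi_t}\mid\cG_t]\le e^{\theta^2H^2/8}$. Taking $\theta=2g_t/H^2$, we see that $\exp(W_n(u)/H^2)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality,
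\begin{equation}\label{eq:ville}
\mathbb P\big(\exists n:\ W_n(u)>4H^2\log\lambda\big)\le\lambda^{-4}\qquad(\lambda\ge1).
\end{equation}
The $t$-th summand of $W_n$ has derivative $2y_t-P^*(x_t)-u_t$ in $u_t$. This is at most $4H$ in absolute value when $|u_t|\le2H$. Hence
\begin{equation}\label{eq:lip}
\max_{t\le n}|u_t-P(x_t)|\le H/n\quad\Longrightarrow\quad W_n(P)\le W_n(u)+4H^2 .
\end{equation}

(a) For each value $N$ among $N_m(1),\dots,N_m(T)$, fix a $(1/n)$-cover of size $N$ for the largest $n\le T$ with $N_m(n)=N$. It also serves every smaller $n$ with that value. Apply \eqref{eq:ville} to its members with $\lambda=2N/\delta$. The total failure probability is at most $\sum_{N\ge1}N(\delta/2N)^4\le\delta$. Since $\|P-Q\|_{\infty,1}\le1/n$ implies $|P(x_t)-Q(x_t)|\le H/n$, \eqref{eq:lip} gives the claim.

(b) Let $d=d_m(n)$, which we may assume finite. A \emph{list} is a set of at most $d$ pairs $(t,v)$ with distinct $t\in[n]$ and $v\in n^{-2}\mathbb Z\cap[-H,H]$. There are at most $(1+3n^4)^d\le(2n)^{4d}$ lists. Each list defines a predictor: $u_t=v$ if $(t,v)$ is listed, and otherwise
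\[
u_t=\sup\big\{Q(x_t):Q\in\cP_m,\ |Q(x_{t'})-v|\le\tfrac1{2n^2}\text{ for all listed }(t',v)\text{ with }t'<t\big\},
\]
with $\sup\emptyset=0$. Apply \eqref{eq:ville} to all these predictors with $\lambda=2(2n)^d/\delta$. The total failure probability is at most $\delta$. By \eqref{eq:lip}, it remains to approximate each $P\in\cP_m$ by one of them.

Start with no pairs and scan $t=1,\dots,n$. Whenever the supremum above exceeds $P(x_t)+1/n$, add $t$ with a grid point nearest to $P(x_t)$. The kernel $P$ always takes part in the supremum, so $|u_t-P(x_t)|\le1/n$ for all $t\le n$. When $t$ is added, some $Q\in\cP_m$ has $Q(x_t)-P(x_t)>1/n$, while the sum of $(Q-P)^2$ over the points added earlier is at most $n\cdot n^{-4}\le n^{-2}$. The added points are thus $(1/n)$-eluding. There are at most $d$ of them, so the pairs form a list.
\end{proof}

\subsection{Model Selection in \ARL{} (Proof of Lemma \ref{lem:select})}

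For an epoch $i\ge2$, write $n=n_i$, $T_m=T_m^{(i)}$ and $L=\cL_n(P^*)/n$. Since $P^*\in\cP_{m^*}$, we have $T_M\le T_{m^*}\le L$.

(a) Work on the event of Lemma~\ref{lem:key}(a) for $\cP_M$, and let $c=c_M(T,\delta)$. By \eqref{eq:key} and separability,
\[
T_M\ge L-c/n,\qquad T_m\ge L+\Delta/2-c/n\quad(m<m^*).
\]
Suppose $2^i$ exceeds the stated maximum. Then $\eta_i<\Delta/4$ and $n\eta_i\ge H2^{i/2}/2>c$. Therefore
\[
T_{m^*}\le L\le T_M+\eta_i=\gamma_i,\qquad T_m>L+\eta_i\ge\gamma_i\quad(m<m^*),
\]
which means $m^{(i)}=m^*$.

(b) For each $m$ and $i\ge2$, apply at level $\delta_i$ the part of Lemma~\ref{lem:key} that attains the deterministic minimum $p_{m,i}$. The total failure probability is at most $M\delta$. Outside this failure event, \eqref{eq:key} holds with $c=p_{m,i}$ for every $m\ge\mu_i$, because all earlier planning took place in $\cP_{\mu_i}$. Hence $\gamma_i\ge L\ge T_{m^*}$, and no epoch selects an index above $m^*$. In particular $\mu_i\le m^*$. In a wrong epoch, \eqref{eq:key} for $\cP_{m^*}$ and separability now give
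\[
L+\Delta/2-p_{m^*,i}/n\ \le\ T_{m^{(i)}}\ \le\ \gamma_i\ \le\ L+p_{m^*,i}/n .
\]
So $n\Delta\le4p_{m^*,i}$. \qed

\subsection{Regret Bound of \VTR{}}

\begin{lemma}[Regret on the correct family]\label{lem:base}
Run \VTR{} on $\cP_{m^*}$ at level $\delta$ for $n/H\le K$ episodes, and put $\beta=\beta_K(\delta)$ and $d=\dE$. With probability at least $1-2\delta$, its regret is at most $2H^2d+4\sqrt{\beta dn}+H\sqrt{2n\log(1/\delta)}$.
\end{lemma}

\begin{proof}
Work on the event of Lemma~\ref{lem:key}(a) for $\cP_{m^*}$. Taking $P=\widehat P_k$ in \eqref{eq:key} gives $\cD_{kH}(\widehat P_k,P^*)\le2c_{m^*}(kH,\delta)$, so $P^*\in\cB_k$ for all $k$. By the choice of $P_k$ and the triangle inequality,
\[
V^*_{P^*,1}(s_1)\le V_1^k(s_1),\qquad \cD_{(k-1)H}(P_k,P^*)\le4\beta .
\]
Put $U_h^k=V_h^k-V_h^{\pi^k}$. If step $t$ is step $h$ of episode $k$, put $e_t=P_k(x_t)-P^*(x_t)$. The Bellman equations give
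\[
U_h^k(s_h^k)-U_{h+1}^k(s_{h+1}^k)=e_t+\big[(P^*U_{h+1}^k)(s_h^k,a_h^k)-U_{h+1}^k(s_{h+1}^k)\big].
\]
The left sides sum to $\sum_kU_1^k(s_1)$, which is at least the regret. The brackets are martingale differences, each conditionally confined to an interval of length $2H$. By Azuma--Hoeffding, their sum is at most $H\sqrt{2n\log(1/\delta)}$ except with probability $\delta$.

To bound $\sum_te_t$, fix $\varepsilon\ge1/T$ and place the steps with $e_t>\varepsilon$ into bins, in order of time. A step $t$ of episode $k$ goes to the first bin $B$, possibly empty, with $\sum_{t'\in B}(P_k(x_{t'})-P^*(x_{t'}))^2\le\varepsilon^2$. Every bin is $\varepsilon$-eluding and so holds at most $d$ steps. Among the bins that refuse $t$, at most $H-1$ contain a step of episode $k$. Each of the others contributes more than $\varepsilon^2$ to $\cD_{(k-1)H}(P_k,P^*)$. Hence
\[
\#\{t:e_t>\varepsilon\}\le d\,(H+4\beta/\varepsilon^2).
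\]
The count is zero for $\varepsilon\ge2H$. With $\varepsilon_0=2\sqrt{\beta d/n}\ge1/T$, we conclude that
\[
\sum_te_t\le n\varepsilon_0+\int_{\varepsilon_0}^\infty\#\{t:e_t>\varepsilon\}\,d\varepsilon\le n\varepsilon_0+2H^2d+\frac{4\beta d}{\varepsilon_0}=2H^2d+4\sqrt{\beta dn}.\qedhere
\]
\end{proof}

\subsection{Regret Bound of \ARL{} (Proof of Theorem \ref{thm:main})}

Apply Lemma~\ref{lem:base}, conditionally on the past, to each epoch with $m^{(i)}=m^*$. The failure probabilities sum to at most $\sum_i2\delta_i\le2\delta$. There are $\cO(\log K)$ epochs, $\sum_i\sqrt{2^iH}=\cO(\sqrt T)$, and $\beta_K(\delta_i)=\cO(H^2(\MM^*+\log(T/\delta)))$. So these epochs cost
\[
\cO\Big(H^2\dE\log K+H\sqrt{T\dE\big(\MM^*+\log\tfrac T\delta\big)}\Big),
\]
which is within both claimed bounds. If there are wrong epochs, let $i$ be the last one. An episode costs at most $H$, so together they cost at most $n_{i+1}$. For $i=1$ this is $2H$, which is absorbed above. Let $i\ge2$.

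(a) Lemma~\ref{lem:select}(a) gives $n_{i+1}\le2^{i+1}H=\cO\big(H\log K/\Delta^2+H^3(\MM_M+\ell)^2\big)$.

(b) We have $n_{i+1}\le3n_i$. If $n_i\le H^2/\Delta^2$ we are done. Otherwise $1/\Delta\le\sqrt T/H$. Use Lemma~\ref{lem:select}(b), and bound the minimum $p_{m^*,i}$ by the geometric mean:
\[
n_i\le\frac{4\sqrt T}{H}\sqrt{c_{m^*}(T,\delta_i)\,c'_{m^*}(T,\delta_i)}=\cO\Big(H\sqrt{T(\MM^*+\ell+\log K)\,\dE\log\tfrac T\delta}\Big).
\]
Finally, $\MM^*+\ell+\log K=\cO((\MM^*+\ell)\log K)$. \qed

\section{DETAILS FOR SECTION \ref{sec:lower}}\label{app:lower}

We prove Proposition~\ref{prop:lower}. Put $J=\lceil1152\sqrt{i2^i}/H\rceil$ and $\rho=(H-2)/4\ge H/12$.

\paragraph{The instance:}
The actions are $0,1,\dots,K$. Besides $s_1$, there are intermediate states $(b,z)$ and absorbing states $\langle b,w\rangle$, where $b\in\{0,1,3\}$, $z\in[J]$ and $w\in\{0,1\}$. The reward is $(b+w)/4$ at $\langle b,w\rangle$ and zero elsewhere, so an episode earns $\rho(b+w)$. For $q\in[0,1]^J$ and $j\in\{0,\dots,K\}$, define $P_{q,j}$ as follows.
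\begin{itemize}
\item From $s_1$, action $a$ leads to $(b,z)$ with $z$ uniform. Here $b=1$ if $a=0$, $b=3$ if $a=j\ne0$, and $b=0$ otherwise.
\item From $(b,z)$, every action leads to $\langle b,w\rangle$ with $w\sim\mathrm{Bernoulli}(q_z)$.
\end{itemize}
Let $\cP_2$ consist of all these kernels, and let $P^*$ have $q\equiv\frac12$ and $j=0$. Rounding $q$ to multiples of $1/T$ gives $N_2(T)\le(K+1)(T+1)^J$, which yields the entropy bound.

\paragraph{Epoch $i$ selects $\cP_2$:}
The pairs $(z,w)$ of the first $2^i-2$ episodes are independent and uniform, whatever the agent does. Let $\nu_z$ count the occurrences of $z$, and let $\bar w_z$ be the mean of the corresponding bits. All $\nu_z$ are positive except with probability at most $Je^{-(2^i-2)/J}$, which tends to $0$.

The predictions of $P_{q,0}$ and $P^*$ differ only at $h=2$, where the residual of $P_{q,0}$ is $\rho(w-q_z)$. Choosing $q=\bar w$ gives
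\[
n_i\big(T_1^{(i)}-T_2^{(i)}\big)\ge\frac{\rho^2}{4}\sum_{z\in[J]}Z_z,\qquad Z_z=4\nu_z\big(\bar w_z-\tfrac12\big)^2 .
\]
Given positive counts, the $Z_z$ are independent with mean $1$ and variance $2-2/\nu_z\le2$. By Chebyshev's inequality, $\sum_zZ_z\ge J/2$ except with probability at most $8/J$, which also tends to $0$. Then
\[
n_i\big(T_1^{(i)}-T_2^{(i)}\big)\ge H^2J/1152\ge H\sqrt{i2^i}>n_i\eta_i,
\]
so $m^{(i)}=2$.

\paragraph{Every episode of that epoch loses $\rho$:}
The confidence set always contains a kernel with $j\ne0$. This is clear for $\cB_0$, and whenever the least-squares estimate itself has $j\ne0$. If the estimate is $P_{q,0}$, choose an action $j\ne0$ not yet played at $s_1$. Then $P_{q,j}$ makes the same predictions on all data, so it lies in the set.

Kernels with $j\ne0$ have optimal value at least $3\rho$, and the others have optimal value at most $2\rho$. The agent therefore plans with some $j\ne0$ and plays action $j$ at $s_1$. Under $P^*$ this gives $b=0$, whereas action $0$ gives $b=1$. Hence $R(T)\ge2^i\rho\ge T/24$. \qed

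\begin{remark}[An instance with $m^*>1$]
Let $P'=P_{q,0}$ with $q\equiv1$, and use the chain $\{P'\}\subset\{P',P^*\}\subset\{P_{q,j}\}_{q,j}$. Then $m^*=2$, $\dE\le2$, and Assumption~\ref{ass:sep} holds with $\Delta=\rho^2/(4H)$. With probability tending to $1$, more than a quarter of the bits are $0$, so $P'$ has a larger loss than $P^*$. The largest family is again selected, and the same lower bound follows.
\end{remark}

\end{document}
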